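# Robust Trainability of Single Neurons with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Höffgen, Simon and Van Horn showed that a neuron cannot be trained in polynomial time to within a constant factor of its minimum error, unless RP = NP. They remarked that worst-case input distributions might be to blame. We determine the best possible factor, up to lower-order terms, when the n inputs are independent bits, each equal to 1 with the same small probability p.

Let 1/n ≤ p ≤ n^{−a} for a constant a > 0. We show that no polynomial-time learner that outputs a single neuron achieves the factor (1/p)^{1−γ}, for any γ > 0, unless RP = NP. This holds even if the learner is given a description of the concept. Under the randomized exponential time hypothesis, it suffices that 1/p exceed a fixed power of log n depending on γ. Conversely, for every p ≤ 1/2 we train a neuron in polynomial time to error O(log(2n/ε)/p)·opt + ε.

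## 1 Introduction

A neuron with weight vector w and threshold τ accepts the halfspace {x : w·x ≥ τ}. When the target concept is not a halfspace, the best neuron has some error opt > 0. A training algorithm has *degradation* d if it finds a neuron with error at most d·opt + ε. Höffgen, Simon and Van Horn [15] proved that no constant d is achievable in polynomial time, unless RP = NP.

Their reduction chooses the input distribution, and puts all its mass on a carefully designed sample. In their conclusions they express the hope that such distributions do not arise in practice. Later work gave this hope some support. Small degradation is now achievable under log-concave distributions [4] and, with hypotheses larger than one neuron, under the uniform distribution on the cube [10].

We examine the distribution μ_p, under which the n input bits are independent and equal to 1 with probability p. Here a reduction has no freedom to design the distribution. It must also label every point of the cube, and every label counts. We show that the degradation is nevertheless large, and that it is governed by 1/p.

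- **Lower bound.** If RP ≠ NP and 1/n ≤ p ≤ n^{−a}, no polynomial-time algorithm trains a neuron under μ_p with degradation (1/p)^{1−γ}. Here a and γ are arbitrary positive constants.
- **Upper bound.** For every p ≤ 1/2, degradation O(min{n, log(2n/ε)/p}) is achievable in polynomial time.

For p = 1/n the lower bound is n^{1−γ}, while O(n) is achievable under every distribution. In terms of the exponent, independent and identically distributed bits are therefore as hard as any inputs can be. The lower bound concerns learners that output one neuron, and it makes no claim about constant p.

The main construction is a hard sample that consists of *all* the Boolean points of some hyperplane. Every other point is labeled according to its side of the hyperplane. A neuron can classify these other points correctly at no cost, and its remaining freedom is exactly what is needed to solve the hard problem.

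Section 2 contains the definitions. Section 3 prepares a minimization problem on monotone circuits. Section 4 transforms it into a training problem under μ_p and derives the lower bound. Section 5 gives the algorithm. Section 6 relates the results to earlier work and lists open problems.

## 2 Degradation under a Fixed Distribution

A concept is an arbitrary subset c of {0,1}ⁿ, and halfspaces are identified with their Boolean points. Throughout, p = p(n) ∈ (0, 1/2] is rational and computable in time polynomial in n.

- A point with j ones has probability p^j(1−p)^{n−j} under μ_p.
- The *error* of a hypothesis h is μ_p(hΔc). The least error of a halfspace is denoted opt(c).
- A *rule* for c is a halfspace h ⊆ c, that is, one that accepts no negative example. The least error of a rule is denoted opt₀(c). Clearly opt(c) ≤ opt₀(c).
- A *training algorithm* receives n, ε, δ and labeled examples drawn from μ_p. It may be randomized, runs in time polynomial in n, 1/ε and 1/δ, and outputs a halfspace with rational weights.
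- The degradation under μ_p is *limited by d* if some training algorithm achieves error at most d·opt(c) + ε with probability at least 1 − δ, for all c, ε and δ. The factor d may depend on n and ε.

The *randomized exponential time hypothesis* (rETH) asserts that, for some η > 0, no bounded-error randomized algorithm decides 3-SAT on s variables in time O(2^{ηs}). We assume that formulas have no repeated clauses, so that their length is polynomial in s.

## 3 Minimization and Monotone Circuits

A *monotone circuit* consists of inputs, the constants 0 and 1, and AND and OR gates of fan-in two. Its size is the total number of these nodes. We identify an assignment with the set of inputs that it makes true.

- **Minimum Monotone Satisfying Assignment.**
  Input: A monotone circuit C.
  Objective: Find a smallest set of inputs accepted by C.

We write cost(C) for the minimum, and put cost(C) = ∞ if C accepts nothing. We need a gap that is almost as large as the circuit.

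**Theorem 3.1** *For every 0 < γ < 1 there is an integer A with the following property. Given a 3-CNF formula φ on s ≥ 2 variables and an integer G ≥ s^A, one can construct, in time polynomial in G, a monotone circuit C of size at most G such that*

1. *cost(C) ≤ G^γ if φ is satisfiable;*
2. *cost(C) ≥ G^{1−γ} otherwise.*

We encode strings by their neighborhoods in an unbalanced bipartite graph, an idea that Umans [20] used with dispersers. The graph is supplied by the following theorem of Guruswami, Umans and Vadhan [14].

**Theorem 3.2** *Fix β > 0. For all s and 2 ≤ K ≤ 2^s there is a polynomial-time computable map Γ: {0,1}^s × [D] → [M], with 2 ≤ D ≤ O(s log K)^{1+1/β} and M ≤ D²K^{1+β}, such that any K distinct strings have at least DK/2 neighbors in total.*

Here the neighbors of z form the set Γ(z) = {Γ(z,i) : i ∈ [D]}.

**Lemma 3.3** *With these parameters, one can construct from φ, in time polynomial in s and K, a monotone circuit C₁ with M inputs such that cost(C₁) ≤ sD if φ is satisfiable, and cost(C₁) ≥ K otherwise.*

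**Proof.** We identify strings with the integers 0 ≤ z < 2^s. The circuit builds candidate assignments one bit at a time. It keeps a candidate only if all its neighbors are true inputs, and it stores candidates according to their residues modulo a prime.

A *register* consists of s pairs of wires. It is *empty* if all wires carry 0. It *holds* z if its j-th pair carries the j-th bit of z and the negation of that bit, for every j. It *covers* z if each wire carries at least the value it would carry when holding z.

By De Morgan's laws, a circuit for a predicate P(z) yields a monotone circuit P̂ on a register, of at most twice the size. It outputs P(z) if the register holds z, and hence at least P(z) if the register covers z. Let P_{i,u}(z) be the predicate Γ(z,i) = u.

Call the inputs y₁, …, y_M. For a prime q we define registers R_{j,r}, for 0 ≤ j ≤ s and r ∈ Z_q. The register R_{0,0} holds 0, and the other registers R_{0,r} are empty. Given j ≥ 1, r and b ∈ {0,1}, let R be the register of level j−1 with index r − b2^{j−1}. Let R′ be R with its j-th pair replaced by the constants (b, 1−b). Define

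$$T=(R\text{ is nonempty})\wedge\bigwedge_{i=1}^{D}\bigvee_{u=1}^{M}\bigl(y_u\wedge \hat P_{i,u}(R')\bigr).$$

Each wire of R_{j,r} is the OR, over the two values of b, of the AND of T with the corresponding wire of R′. Put

$$C^{(q)}=\bigvee_{r\in Z_q}\bigl((R_{s,r}\text{ is nonempty})\wedge\hat\varphi(R_{s,r})\bigr).$$

Finally, C₁ is the AND of the circuits C^{(q)} over the first sK² primes. It is monotone and has polynomial size.

Suppose that z satisfies φ, and let z_j = z mod 2^j. Make the inputs in Γ(z₁) ∪ … ∪ Γ(z_s) true. For every q, induction on j shows that the register of level j with index z_j mod q covers z_j. Thus C₁ accepts, and cost(C₁) ≤ sD.

Conversely, suppose that C₁ accepts a set Y with |Y| < K. By expansion, the set Z = {z : Γ(z) ⊆ Y} has fewer than K elements. A nonzero difference of two of them has fewer than s prime factors. Hence the elements of Z are pairwise incongruent modulo one of our primes q.

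For this q, we claim that each R_{j,r} is either empty or holds an integer z < 2^j with z ≡ r (mod q). This is true for j = 0. Assume it for j−1. If the branch b has T = 1, then its register R′ holds an element of Z that is smaller than 2^j, is congruent to r, and has j-th bit b. Two successful branches would give two distinct congruent elements of Z. So at most one branch succeeds, and the claim follows.

Since C^{(q)} accepts, some register of level s holds a satisfying assignment of φ. □

**Proof of Theorem 3.1.** We may assume that γ is rational. Let β = γ/4. There is a constant c₀, depending only on β, such that C₁ has size at most K^{c₀} whenever K ≥ s. Put

$$t=\lceil c_0/\beta\rceil,\qquad K=\lfloor G^{1/((1+3\beta)t)}\rfloor .$$

If K > 2^s, we decide φ by exhaustive search and output a constant circuit. Otherwise D is bounded by a fixed polynomial in s. For A large enough we therefore have K^β ≥ sD² and G^β ≥ 2^t. In particular, M ≤ K^{1+2β}.

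Obtain C_{j+1} from C₁ by replacing each input with its own copy of C_j, and let C = C_t. The size of C is at most

$$K^{c_0}(1+M+\dots+M^{t-1})\le K^{c_0+(1+2\beta)t}\le G.$$

Costs multiply under this composition. If φ is satisfiable, then cost(C) ≤ (sD)^t ≤ K^{βt} ≤ G^γ. If not, then cost(C) ≥ K^t ≥ 2^{−t}G^{1−3β} ≥ G^{1−γ}. □

## 4 Hyperplanes and Independent Inputs

We pass from a circuit to inequalities, from the inequalities to a sample, and from the sample to a concept on the whole cube.

Let C be a monotone circuit with nodes 1, …, G in topological order. Introduce a real variable u_g for each node g. Each input g contributes the *soft* inequality

$$-u_g-u_g-u_g-u_g>0 .$$

It is written with four terms so that its examples will be rare. The remaining inequalities are called *hard*:

- u_a − u_g > 0 and u_b − u_g > 0, if g = a ∧ b;
- u_a + u_b − u_g > 0, if g = a ∨ b;
- −u_g > 0, if g is the constant 0;
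- u_g > 0, if g is the output node.

**Lemma 4.1** *Among the vectors u satisfying all hard inequalities, the least number of violated soft inequalities is cost(C). If cost(C) = ∞, there is no such vector.*

**Proof.** Let u satisfy the hard inequalities, and make an input g true iff u_g ≥ 0. By induction, u_g < 0 at every false node. The output is therefore true.

Conversely, take an accepted assignment. Let v_g be the Boolean value of g at inputs and constants, min{v_a, v_b} at AND gates, and v_a + v_b at OR gates. Then v_g ≥ 1 at true nodes and v_g = 0 at false ones. Put u_g = v_g − 3^{g−G−1}. Since 3^g > 3^a + 3^b for a, b < g, all hard inequalities hold. The soft ones fail exactly at the true inputs. □

We next construct a sample S = S₊ ∪ S₋. Each node g receives a *block* of four coordinates. Let z_g be the vector that equals (1, 1, −1, −1) on this block and vanishes elsewhere. A weight vector w will represent the values u_g = w·z_g.

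Consider an inequality σ₁u_{g₁} + … + σ_r u_{g_r} > 0 with signs σ_j = ±1. Expanding each term into four unit vectors gives

$$\sum_{j=1}^{r}\sigma_j z_{g_j}=\sum_{j=1}^{2r}e_{P_j}-\sum_{l=1}^{2r}e_{Q_l},$$

where the P_j and Q_l are block coordinates, possibly repeated. The inequality receives a private 2r × 2r *grid* of new coordinates, and a *gadget* of 4r examples:

- The j-th *row example* has ones in row j of the grid and at P_j. It is positive.
- The l-th *column example* has ones in column l of the grid and at Q_l. It is negative.

Within each gadget,

$$\sum(\text{row examples})-\sum(\text{column examples})=\sum_{j}\sigma_j z_{g_j}.\tag{1}$$

Double counting of this kind also underlies Theorem 4.3 of [15].

All examples are distinct. Those of soft inequalities have exactly 9 ones, and those of hard inequalities have at most 7. The number n₀ of coordinates is at most 68G + 4 ≤ 72G.

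**Lemma 4.2**

1. *If the halfspace w·x ≥ τ classifies a gadget correctly, then the values u_g = w·z_g satisfy its inequality.*
2. *For every u there is a halfspace w·x ≥ 0 that misclassifies one positive example for each inequality violated by u, and no other example of S.*

**Proof.** For the first part, multiply (1) by w. There are as many rows as columns, so τ cancels.

For the second part, give block g the weights (u_g, 0, 0, 0). Consider one gadget, and let Δ be the left side of its inequality. A real matrix can have any prescribed row and column sums with equal totals. So the grid weights can give w·x any values on the row and column examples, provided that the two totals differ by Δ.

If Δ > 0, give the rows the value 0 and the columns the value −Δ/(2r). If Δ ≤ 0, give the columns the value −1, the first row the value Δ − 2r, and the other rows the value 0. □

The next lemma is the reason for using grids and blocks.

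**Lemma 4.3** *The affine hull of S contains no Boolean point outside S.*

**Proof.** Let the Boolean point x be a linear combination of the examples, with coefficients summing to 1. Fix a gadget, and let α_j and β_l be the coefficients of its rows and columns. The entry of x at grid position (j,l) is α_j + β_l, which must be 0 or 1. If neither α nor β were constant, these sums would take at least three values. So one of them is constant.

Suppose that β_l = −y for all l. Then every α_j − y is 0 or 1. The gadget thus contributes y times the vector (1), plus the sum of some set of its row examples. Its coefficients add up to the size of this set. If α is constant, the same holds with a set of column examples.

The coefficients of all gadgets add up to 1. Hence one of these sets consists of a single example e, and all the others are empty. It follows that

$$x=e+\sum_g y_g z_g$$

for some real numbers y_g. The example e has only one 1 outside the grids. In block g, therefore, x has an entry equal to y_g and an entry equal to −y_g. Both are Boolean, so y_g = 0. Thus x = e. □

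We now obtain a transformation that preserves cost up to a known scale factor.

**Theorem 4.4** *From a monotone circuit C of size at most G one can compute, in polynomial time, a polynomial-time evaluable description of a concept c on n₀ ≤ 72G bits with the following property. Let 72G ≤ N ≤ min{n, 1/p}, and regard c as a concept on n bits that ignores the last n − n₀. Put π = p⁹(1−p)^{n₀−9}. Then, under μ_p,*

$$\min\{\mathrm{cost}(C),N\}\cdot\pi\ \le\ \mathrm{opt}(c)\ \le\ \mathrm{opt}_0(c)\ \le\ \mathrm{cost}(C)\cdot\pi .$$

**Proof.** Gaussian elimination gives affine functions ℓ₁, ℓ₂, … with integer coefficients whose common zero set is the affine hull of S. Choose an integer Z exceeding twice the largest value of any |ℓ_j| on the cube, and put ℓ = Σ_j Z^jℓ_j. A Boolean point is a zero of ℓ iff it is a zero of every ℓ_j. By Lemma 4.3, the Boolean zeros of ℓ are exactly the points of S. Define

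$$c=S_+\cup\{x:\ell(x)>0\}.$$

*Upper bound.* Let cost(C) be finite. Take an optimal u in Lemma 4.1 and the corresponding w from Lemma 4.2. For Λ > ‖w‖₁, the halfspace Λℓ(x) + w·x ≥ 0 agrees with c outside S. On S it misclassifies only cost(C) positive examples, each of probability π. It is therefore a rule with error cost(C)·π.

*Lower bound.* Let h be any halfspace. The ignored bits are independent of the others, so we may fix them to values that do not increase the error. This leaves a halfspace on n₀ bits.

If it misclassifies an example of a hard inequality, its error is at least

$$\pi\bigl((1-p)/p\bigr)^2\ge (N-1)^2\pi\ge N\pi.$$

Otherwise, by Lemmas 4.2 and 4.1, it errs in at least cost(C) soft gadgets. Each of these errors has probability π. □

**Theorem 4.5** *Let a, b > 0 and 0 < γ < 1 be constants, and put N = min{n, ⌊1/p⌋}.*

1. *If RP ≠ NP and n^{−b} ≤ p ≤ n^{−a} for large n, then the degradation under μ_p is not limited by N^{1−γ}.*
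2. *There is a constant A′, depending only on γ, such that under rETH the same conclusion holds if n^{−b} ≤ p ≤ (log n)^{−A′} for large n.*

*Both statements remain true if the training algorithm receives the description of c, and if it only has to achieve error N^{1−γ}·opt₀(c) + ε.*

**Proof.** Suppose that such an algorithm exists. Let A be the constant of Theorem 3.1 for γ/3. Given φ on s variables, with s large, choose n such that N ≥ 72s^A, and put G = ⌊N/72⌋. In the first case we can take n polynomial in s. In the second, with A′ = 2A, we can take n = 2^{O(√s)}.

Construct C by Theorem 3.1 and c by Theorem 4.4. Since n₀ ≤ N ≤ 1/p, we have π ≥ p⁹/4, so 1/π is polynomial in n. We can generate labeled examples ourselves. Run the algorithm with ε = π and δ = 1/10. Then estimate the error of its output to within π from fresh examples, with confidence 9/10.

If φ is satisfiable, the estimate is at most (N^{1−2γ/3} + 2)π with probability at least 4/5. If φ is unsatisfiable, every halfspace has error at least G^{1−γ/3}π. The estimate is then at least (N^{1−γ/3}/144 − 1)π with probability at least 9/10. For large s these two ranges are disjoint.

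We have decided φ with bounded error in time polynomial in n. In the first case NP ⊆ BPP, which implies RP = NP. In the second case the running time is 2^{O(√s)}, contrary to rETH. □

Because the learner may know the concept, membership queries do not help. The statement about opt₀ shows that the degradation remains unlimited in comparison with rules that accept no negative example. This confirms one form of the suspicion about heuristical learning voiced in [15], namely the form in which a rule is charged for the mass that it misses.

**Corollary 4.6** *Assume RP ≠ NP, and let 0 < γ < 1.*

1. *For p = 1/n, no training algorithm achieves error O(opt(c)^{0.9}) + ε.*
2. *For p = 1/n², the degradation of a single neuron is not limited by n^{1−γ}. Yet under this distribution every concept is learnable to error ε in polynomial time by a network that may add hidden neurons.*

**Proof.** For (1), repeat the preceding proof with the parameter 0.01 in Theorem 3.1. Now π = Θ(n^{−9}). A satisfiable formula gives opt(c)^{0.9} = O(n^{−8.09}), and an unsatisfiable one gives opt(c) = Ω(n^{−8.01}).

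The first half of (2) is a case of Theorem 4.5. For the second half, use one hidden neuron to recognize each positive example seen, and take the OR of these neurons. Let j = ⌊log_n(2/ε)⌋. The points with more than j ones have total mass at most (np)^{j+1} ≤ ε/2. There are at most (n+1)^j ≤ 4/ε² other points. After m examples, the expected mass of those not yet seen is at most 4/(ε²m). By Markov's inequality, m = ⌈8/(ε³δ)⌉ suffices. □

## 5 Limited Degradation and Certificates

We now show that the exponent of N in Theorem 4.5 cannot be raised above 1.

**Theorem 5.1** *For every p ≤ 1/2, the degradation under μ_p is limited by O(min{n, log(2n/ε)/p}).*

The algorithm repeatedly finds a weighting of the examples on which every halfspace has noticeable error, and discounts the examples by these weights. It stops when the remaining examples are almost separable. This is the local-ratio method of Bar-Yehuda and Even [5]. The work lies in finding the weighting.

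Let σ² = p(1−p), and define

$$a(x)=\bigl(1,\ (x_1-p)/\sigma,\ \dots,\ (x_n-p)/\sigma\bigr).$$

Then E[aaᵀ] = I and ‖a(x)‖² ≤ (n+1)/p. Put

$$\zeta=\frac{\varepsilon p}{10^4(n+2)^2},\qquad k=\Bigl\lceil\frac{512}{p}\ln\frac 8\zeta\Bigr\rceil .$$

We assume k ≤ n until the end of the section. In particular, p ≥ 1/n.

Consider a sample x₁, …, x_m with labels y_i = ±1. Write a_i = a(x_i) and J = ⌈εm/(n+2)⌉, and let P_V denote orthogonal projection onto V.

- The sample is *regular* if it has the following two properties.
  - (R1) For every vector v, at most ζm indices satisfy |v·a_i| > √k‖v‖.
  - (R2) For every k-dimensional subspace V, at most ζm indices satisfy ‖P_V a_i‖² ≤ k/4.
- A *certificate* is a probability vector ν on the indices with Σν_i y_i a_i = 0. Equivalently, Σν_i y_i(1, x_i) = 0.
- A certificate is *spread* if ν_i ≤ 1/J for all i.

By Gordan's theorem, a set of examples is separable by a halfspace iff it supports no certificate. If it supports one, linear programming finds a basic one, with at most n + 2 nonzero entries.

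**Lemma 5.2** *A sample from μ_p of size polynomial in n, 1/ε and log(1/δ) is regular with probability at least 1 − δ.*

**Proof.** For a fixed unit vector v, Hoeffding's inequality gives

$$\Pr[\,|v\cdot a|>\sqrt k\,]\le 2e^{-pk/4}\le\zeta/2.$$

For a fixed V, the function F(x) = ‖P_V a(x)‖ is convex and L-Lipschitz with L² = 2/p, and E[F²] = k. Talagrand's inequality [18] states that a convex L-Lipschitz function of independent variables in [0,1] deviates from its median by at least t with probability at most 4exp(−t²/(4L²)). Integrating this bound shows that the median of F is within 4L ≤ √k/4 of √k. Hence

$$\Pr[F\le\sqrt k/2]\le 4e^{-pk/128}\le\zeta/2.$$

All these events are defined by quadratic inequalities, so they form a class of VC dimension O(n²). Uniform convergence [21] to within ζ/2 completes the proof. □

Diakonikolas, Iakovidis and Ma [10] use properties like (R1) and (R2) for the uniform distribution, together with scores computed from the lowest eigenvectors of a second-moment matrix. The next proof applies such scores to a certificate, and iterates them in the manner of Lewis weights [8].

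**Lemma 5.3** *Given a regular sample and a spread certificate ν, one can compute in polynomial time weights ω_i ≥ 0, with the same support as ν, such that every halfspace misclassifies at least a fraction 1/(4000k) of the total weight.*

**Proof.** We will take ω_i = ν_i/θ_i for a suitable θ ∈ (0,1]^m.

Every halfspace on the cube has the form {f > 0} for an affine function f with 1 ≤ f² ≤ B on the cube, where B = 2^{O(n log n)} is explicit [17]. Put ρ = 1/(9B) and

$$H(\theta)=\rho I+\sum_i\nu_i\theta_i\,a_ia_i^{T}.$$

Let λ₁ ≤ … ≤ λ_{n+1} be its eigenvalues, with orthonormal eigenvectors e_j. Let V be the span of e₁, …, e_k. Define

$$g_i=\sum_{j\le k}\frac{(e_j\cdot a_i)^2}{\lambda_j},\qquad \psi_i(t)=tg_i+\frac{4k}{t},\qquad \Phi(\theta)=\sum_{j\le k}\ln\lambda_j+4k\sum_i\frac{\nu_i}{\theta_i}.$$

The definition of H gives

$$\sum_i\nu_i\theta_ig_i\le k.\tag{2}$$

*Step 1: Choosing θ.* Start with all θ_i = 1. Given θ, let θ′_i = min{1, √(4k/g_i)}, which minimizes ψ_i on (0,1]. Put

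$$\Delta=\sum_i\nu_i\bigl(\psi_i(\theta_i)-\psi_i(\theta_i')\bigr).$$

Every term of this sum is nonnegative. Stop if Δ ≤ 1/100. Otherwise replace θ by θ′ and repeat.

Let U be the matrix with columns e₁, …, e_k. Eigenvalue interlacing and the concavity of ln det give

$$\sum_{j\le k}\ln\lambda_j(H(\theta'))\le\ln\det\bigl(U^TH(\theta')U\bigr)\le\sum_{j\le k}\ln\lambda_j+\sum_i\nu_i(\theta_i'-\theta_i)g_i .$$

Thus Φ(θ′) ≤ Φ(θ) − Δ. Initially Φ ≤ k ln(1 + (n+1)/p) + 4k, and always Φ ≥ k ln ρ. The iteration therefore stops after polynomially many steps. From now on, θ denotes the final vector.

*Step 2: The total weight.* If θ_i ≤ 1/2, then

$$\psi_i(\theta_i)-\psi_i(\theta_i')\ge\psi_i(\theta_i)-\psi_i(2\theta_i)=2k/\theta_i-\theta_ig_i.$$

By (2), these indices contribute at most (Δ + k)/(2k) ≤ 1 to Σω_i. The other indices contribute at most 2. Using Cauchy–Schwarz for the second inequality, we get

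$$\sum_i\omega_i\le3,\qquad\sum_i\nu_i\theta_i\ge\frac13.\tag{3}$$

Since ν is spread, any set of at most ζm indices has ν-mass at most 10^{−4}p/(n+2). So (R2) and (3) give

$$k\lambda_k\ge\sum_i\nu_i\theta_i\|P_Va_i\|^2\ge\Bigl(\frac13-10^{-4}\Bigr)\frac k4 .$$

Hence λ_k ≥ 1/16.

*Step 3: The values of a halfspace.* Fix a halfspace {f > 0} as above. Write f = v·a and f_i = v·a_i, and put Q = vᵀH(θ)v. For vectors indexed by the sample, let ‖f‖_*² = Σν_iθ_i f_i².

We have ‖v‖² = E[f²] ≤ B, so ρ‖v‖² ≤ 1/9. By (3), ‖f‖_*² ≥ 1/3. Since Q = ‖f‖_*² + ρ‖v‖²,

$$\tfrac34Q\le\|f\|_*^2\le Q.\tag{4}$$

Split v = v′ + v″ with v′ ∈ V and v″ ⊥ V. Cauchy–Schwarz gives (v′·a_i)² ≤ g_iQ, and λ_k ≥ 1/16 gives ‖v″‖² ≤ 16Q. Define two exceptional sets:

$$E'=\{i:\theta_i^2g_i>16k\},\qquad E''=\{i:|v''\cdot a_i|>\sqrt k\,\|v''\|\}.$$

For i ∈ E′,

$$\psi_i(\theta_i)-\psi_i(\theta_i')=\bigl(\sqrt{\theta_ig_i}-\sqrt{4k/\theta_i}\bigr)^2\ge\theta_ig_i/4 .$$

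Consequently,

$$\sum_{i\in E'}\nu_i\theta_i(v'\cdot a_i)^2\le4\Delta Q\le0.04\,Q.$$

By (R1) and the bound on ‖a_i‖²,

$$\sum_{i\in E''}\nu_i\theta_i(v''\cdot a_i)^2\le10^{-4}\|v''\|^2\le0.0016\,Q.$$

Put r_i = (v′·a_i)·1[i ∈ E′] + (v″·a_i)·1[i ∈ E″]. The last two estimates show that ‖r‖_* ≤ 0.24√Q. The definitions of E′ and E″ show that θ_i|f_i − r_i| ≤ 8√(kQ) for all i. By (4),

$$\tfrac34Q\le\sum_i\nu_i\theta_if_i(f_i-r_i)+\|f\|_*\|r\|_*\le8\sqrt{kQ}\sum_i\nu_i|f_i|+\tfrac14Q .$$

We conclude that

$$\sum_i\nu_i|f_i|\ge\frac1{16}\sqrt{Q/k}.\tag{5}$$

*Step 4: The misclassified weight.* Let W be the set of indices misclassified by the halfspace. Since ν is a certificate, Σν_i y_i f_i = 0. So W carries exactly half of the sum in (5). Cauchy–Schwarz now yields

$$\frac1{32}\sqrt{Q/k}\le\sum_{i\in W}\nu_i|f_i|\le\Bigl(\sum_{i\in W}\omega_i\Bigr)^{1/2}\sqrt Q .$$

Thus W has weight at least 1/(1024k). By (3), this is at least a fraction 1/(3072k) of the total.

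Finally, all λ_j and θ_i stay between 2^{−poly(n)} and 2^{poly(n)}. It therefore suffices to keep polynomially many bits, and to diagonalize a matrix that is exponentially close to H(θ). No eigenvalue gap was used, so each estimate above changes by an exponentially small amount. Replacing 3072 by 4000 absorbs these changes. □

**Proof of Theorem 5.1.** Let d = 4000k. Draw a sample of polynomial size such that, with probability at least 1 − δ, it is regular and the empirical error of every halfspace is within ε/(d+1) of its true error. Give every index a credit of 1, and call it *active* while its credit is positive. Repeat the following steps.

1. Greedily select certificates on the active indices, with pairwise disjoint supports of size at most n + 2, until J have been found or no further one exists.
2. If fewer than J were found, the active examples outside their supports are separable. Output a halfspace that separates them, and stop.
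3. Otherwise the average of the J certificates is spread. Compute ω by Lemma 5.3. Subtract from the credits the largest multiple of ω that leaves them nonnegative.

Each execution of step 3 makes an index inactive, so it is executed at most m times.

Let W be the set of indices misclassified by an optimal halfspace. In every round, at least a fraction 1/d of the subtracted credit comes from W. The total credit subtracted is therefore at most d|W|, and so is the number of inactive indices. The output makes at most

$$d|W|+(n+2)(J-1)\le d|W|+\varepsilon m$$

mistakes on the sample. Its true error is at most d·opt(c) + 2ε.

It remains to treat k > n. Here regularity is not needed. In step 3 we let ω be the indicator of the support of one selected certificate. Every halfspace misclassifies a point of this support, so the same argument works with d = n + 2. This is essentially the algorithm in [2].

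In both cases d = O(min{n, k}) = O(min{n, log(2n/ε)/p}). Replacing ε by ε/2 completes the proof. □

## 6 Conclusions and Open Problems

For 1/n ≤ p ≤ n^{−a} and inverse-polynomial accuracy, the best degradation achievable in polynomial time has exponent exactly 1 in 1/p, assuming RP ≠ NP. The negative result of [15] thus survives independent inputs, a known distribution and a known concept, all at once. The other remedy proposed there, letting the architecture grow, fares better: Corollary 4.6 gives a product distribution under which it removes the degradation completely.

For arbitrary distributions, the constant factors of [15] were raised to factors of the form 2^{(log n)^c} with c < 1 by Arora, Babai, Stern and Sweedyk [3]; see also Amaldi and Kann [2]. Feldman, Guruswami, Raghavendra and Wu [13] showed that a constant advantage over random guessing is NP-hard to obtain with a halfspace, even when a monomial is almost correct. Daniely [9] and Tiegel [19] proved lower bounds for unrestricted hypotheses, under average-case and lattice assumptions respectively. These results on large factors use distributions built for the purpose. The bound n^{1−γ} of Theorem 4.5 exceeds the published NP-hardness factors known to us even when the distribution is unrestricted.

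For the Gaussian and uniform distributions, the lower bounds of [11, 16, 19] concern error opt + ε. We know of no earlier result that rules out every constant factor under a product distribution.

On the positive side, Blais, O'Donnell and Wimmer [6] reach error opt + ε under all product distributions. They use polynomial hypotheses, and their running time is polynomial only for fixed ε. Awasthi, Balcan and Long [4] obtain constant degradation for homogeneous halfspaces under isotropic log-concave distributions. On the uniform cube, Chandrasekaran, Klivans, Stavropoulos and Vasilyan [7] train a neuron to error opt^{Ω(1)} + ε. Diakonikolas, Iakovidis and Ma [10] reach opt·polylog(1/opt) + ε, in polynomial time with a decision list of halfspaces and in quasi-polynomial time with one neuron. Theorem 5.1 produces one neuron in polynomial time for every p, although its factor, unlike theirs, contains log n. By Corollary 4.6, error opt·polylog(1/opt) + ε with one neuron cannot be reached in polynomial time under all product distributions, unless RP = NP.

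The circuit problem of Section 3 was studied by Alekhnovich, Buss, Moran and Pitassi [1], who also amplify gaps by composition, and by Dinur and Safra [12]. Their factors are subpolynomial. Umans [20] obtained a polynomial factor for a variant of the problem. The hashed registers of Lemma 3.3 allow an encoding like his to be decoded by a circuit without negations, which is what Lemma 4.1 requires.

Three questions remain. Is there a lower bound close to 1/p when p is a small constant? Does a comparable lower bound hold at p = 1/n for networks of any fixed size? And what is the degradation of the reject rate of a sigmoidal neuron under μ_p?
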